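# Sharp Asymptotics for the Time Saved by a Tracking Tolerance on Planar Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-optimal speed profile for a planar path can be beaten by an agent that may stray a distance $\varepsilon$ from the path, under the same limits on speed, tangential acceleration and normal acceleration. For a smooth path with a nondegenerate optimal profile, the minimum travel time is shown to be $T_0-K_1\varepsilon^{1/2}-K_2\varepsilon^{2/3}+o(\varepsilon^{2/3})$ as $\varepsilon\to0$, with $K_1$ and $K_2$ explicit. For rest-to-rest travel, nondegeneracy holds for almost every choice of limits. If the profile reaches the normal acceleration limit, then motions attaining the expansion need $\Omega(\varepsilon^{-1/3})$ segments of monotone curvature, even when the path is a clothoid.

## 1. Introduction

A time-optimal speed profile cannot be improved on its own path, but in practice a path is only followed to within a tolerance. This paper determines how much time a small tolerance is worth. The setting is that of Selvaratnam, Cantoni and Manzie [1], in which speed, tangential acceleration, braking and normal acceleration have separate constant limits. Let $T_0$ be the minimum time along a smooth path, and $T_\varepsilon$ the minimum time within lateral distance $\varepsilon$ of it. A parallel shift changes length and curvature by $O(\varepsilon)$, which suggests a saving of that order. Theorem 1 shows instead that

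$$T_0-T_\varepsilon=K_1\varepsilon^{1/2}+K_2\varepsilon^{2/3}+o(\varepsilon^{2/3}),$$

and gives both constants. The lower bound on $T_\varepsilon$ covers all motions, including those that stop or reverse, and matching motions are constructed. The optimal profile is assumed to begin at full acceleration, end at full braking, and meet the normal acceleration boundary nondegenerately. For rest-to-rest travel, this holds for almost all limits.

Speed planning on a fixed path goes back to work on manipulators [3]. Analytical treatments exist for a friction ellipse [4] and for clothoids [5], and fast numerical methods handle general acceleration limits [6]. For the limits used here, the optimal profile on a general path is characterised in [2], and it is constructed exactly for monotone curvature in [1]. All of these keep the path fixed. Free and fixed paths are compared numerically for racing vehicles in [7]. No earlier determination of even the order of $T_0-T_\varepsilon$ is known to the author.

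The term in $\varepsilon^{1/2}$ comes from cutting across the corridor where the profile leaves the normal acceleration boundary tangentially. The term in $\varepsilon^{2/3}$ comes from swerving at the other junctions with that boundary, and from weaving along it. Weaving pays because the time per unit length on the boundary is proportional to the square root of curvature, which is concave. That oscillation can beat steady operation is familiar from periodic control [8], and the exponents $1/3$ and $2/3$ also govern the microstructure studied by Müller [9]. The best weave is an asymmetric Euler spline, the extremal in Hörmander's extension [11] of Kolmogorov's inequality [10]. Integral inequalities of this kind are studied in [12, 13], and no novelty is claimed for the one needed here (Proposition 1).

Paths of monotone curvature are proposed in [1] as building blocks for general paths, so that optimisation over finitely many segments becomes finite-dimensional. Theorem 2 limits this approach once the path may vary within a corridor. Suppose the nondegenerate profile reaches the normal acceleration limit. Then motions with $o(\varepsilon^{-1/3})$ monotone segments lose a fixed fraction of the second term, even if the nominal path is a single clothoid. For analytic paths, $O(\varepsilon^{-1/3})$ segments recover any prescribed fraction less than one.

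## 2. Preliminaries

### 2.1. Notation

Write $u_+:=\max\{u,0\}$. A function is $C^{k,1}$ if its $k$th derivative is Lipschitz. Bounds on derivatives of Lipschitz functions are understood almost everywhere. The total variation of $f'$ is denoted $\|f''\|$. The letter $M$ denotes a constant that is independent of $\varepsilon$ and may change between occurrences.

### 2.2. Technical results

For $a,b\ge0$, let $\alpha:=\min\{a,b\}$ and

$$\Theta(a,b):=(9\alpha)^{1/3}\frac{ab}{a+b+\alpha},\qquad \Theta(0,0):=0.$$

This function is continuous and symmetric. It is strictly increasing in each argument when the other is positive.

**Proposition 1.**

(i) For all $\eta,M_0>0$, there exists $R_0$ with the following property. If $a,b\in[0,M_0]$, $R\ge R_0$, and $W\in C^{2,1}([0,R])$ satisfies $|W|\le1$ and $-b\le W'''\le a$, then $\int_0^R(W'')^2\le R(\Theta(a,b)+\eta)$.

(ii) If $a,b>0$, there is a periodic piecewise-cubic $W_{a,b}\in C^{2,1}(\mathbb R)$ that satisfies these bounds and for which $(W_{a,b}'')^2$ has mean $\Theta(a,b)$.

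*Proof.* Negating $W$ exchanges $a$ and $b$, so assume $a\le b$. Put $\sigma:=(3/a)^{1/3}$ and $m:=a\sigma^2/2$ when $a>0$, so that $\Theta=2abm/(2a+b)$.

(i) By continuity of $\Theta$, both $a$ and $b$ may be increased slightly, and hence assumed bounded away from zero. Taylor's formula on unit intervals bounds $W'$ and $W''$ uniformly. It also gives

$$-2\le W(u+\sigma)-W(u-\sigma)\le2\sigma W'(u)+a\sigma^3/3,$$

so $F:=W'+m\ge0$ on $[\sigma,R-\sigma]$. Since $F''\le a$, evaluating $F$ at $u-F'(u)/a$ yields Glaeser's inequality $(F')^2\le2aF$ [14], except within a bounded distance of the endpoints. Therefore

$$\big(2aF-(F')^2\big)(F''+b)\ge0\tag{1}$$

on the same set. Integration by parts gives

$$(2a+b)\int(F')^2\le2ab\int F+O(1)=2abmR+O(1),$$

which proves (i).

(ii) Let $H:=\sqrt{3\Theta}$. Take $W=au^3/6-mu$ for $|u|\le H/a$, continue with $W'''=-b$ over an interval of length $2H/b$, and extend $W''$ periodically. Then $W''$ is a sawtooth with mean zero and mean square $\Theta$. The function $F=W'+m$ is periodic and satisfies (1) with equality. Integrating (1) over a period shows that $F$ has mean $m$, so $W$ is periodic. On the second interval $F$ is concave, whence $F\ge H^2/(2a)\ge m$ and $W$ is monotone there. The extreme values of $W$ are thus $W(\mp\sigma)=\pm1$. ∎

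In particular, the Euler spline $W_{a,a}$ consists of cubic arcs of length $2(3/a)^{1/3}$ that run between $1$ and $-1$ with zero slope at their ends.

For $e,d>0$, let $k:=\max\{1,e/d\}$, let $\zeta\ge1$ be the unique root of $\zeta^2(\zeta+3)=k(3\zeta+1)$ in $[1,\infty)$, and define

$$\Gamma(e,d):=\tfrac12(9e)^{1/3}\zeta^2k^{-4/3}.$$

**Proposition 2.** Let $e,d>0$.

(i) There exist $\sigma,\tau>0$ and a piecewise-cubic, eventually periodic $W\in C^{1,1}(\mathbb R)$ such that:

- $|W|\le1$, with $W=1$ on $(-\infty,-\sigma]$;
- $W''(u)=eu$ on $(-\sigma,\tau]$, and $W'(0)=-\Gamma(e,d)$;
- $W''$ is Lipschitz on $(-\sigma,\infty)$, with $-d\le W'''\le e$.

(ii) There is a continuous piecewise-affine $\Lambda\ge0$ with the following properties for every sufficiently large $R$. It equals $0$ on $(-\infty,-R]$ and $1$ on $[R,\infty)$. If $\eta\ge0$ and $Z$ is Lipschitz on $[-R,R]$, with $Z(u)\le eu+\eta$ and $Z'\ge-d-\eta$, then

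$$\|\Lambda''\|+\int_{-R}^R\big[(1-\Lambda)Z-\min\{eu,0\}\big]\,\mathrm du\le\Gamma(e,d)+M\eta,\tag{2}$$

where $M$ depends only on $e$, $d$ and $R$.

*Proof.* (i) Put $\sigma:=(3/e)^{1/3}\zeta k^{-2/3}$ and $\tau:=2\sigma/(\zeta+1)$, so that $\Gamma=e\sigma^2/2$. On $[-\sigma,\tau]$, define $W$ by $W(-\sigma)=1$ and $W'=e(u^2-\sigma^2)/2$.

If $e\le d$, then $\tau=\sigma$ and $W(\tau)=-1$. Set $u_1=u_2:=\tau$, and continue $W$ by a translate of $W_{e,e}$.

If $e>d$, put $h:=(3/d)^{1/3}=k\sigma/\zeta$, $u_1:=(1+k)\tau-h$ and $u_2:=(1+k)\tau+h$. On $[\tau,u_2]$, define $W$ by $W(u_2)=1$ and $W'=d(u-u_1)(u_2-u)/2$. With $P:=\sigma+\tau$, the equation for $\zeta$ gives

$$\tau=\frac{2P}{\zeta+3},\qquad k\tau+h=P\zeta,\qquad k\tau-h=\frac{P\zeta(\zeta-1)}{3\zeta+1}>0.$$

Hence $\tau<u_1$, and the two definitions agree at $\tau$, where both give

$$W=1-\frac{eP^3\zeta}{3(\zeta+3)},\qquad W'=-\frac{eP^2(\zeta-1)}{2(\zeta+3)},\qquad W''=e\tau.$$

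Moreover, $W(u_1)=1-2dh^3/3=-1$. Thus $W$ falls from $1$ to $-1$ on $[-\sigma,u_1]$, and is an arc of a translate of $W_{d,d}$ on $[u_1,u_2]$. Continue it by that translate.

(ii) If $e\le d$, let $\Lambda$ rise affinely from $0$ at $-\sigma$ to $1$ at $\sigma$. Otherwise, let $\Lambda$ interpolate the values $0,\Lambda_1,1$ at $-\sigma,u_1,u_2$, with $\Lambda_1>1$ chosen so that $\int_\tau^{u_2}(1-\Lambda)=0$. This is possible because the integral is positive for $\Lambda_1=1$ and tends to $-\infty$ as $\Lambda_1$ grows. Then $1-\Lambda$ changes sign once, and does so after $\tau$. In both cases $\Lambda\le1$ on $(-\infty,\tau]$, and $E(u):=\int_\tau^u(1-\Lambda)$ is non-negative on $[\tau,u_2]$ and zero at its ends.

Let $Z_0(u):=eu$ for $u\le\tau$, and $Z_0:=W''$ thereafter. Then

$$\int_{-R}^R(1-\Lambda)(Z-Z_0)=\int_{-R}^\tau(1-\Lambda)(Z-eu)-\int_\tau^{u_2}E\,(Z'+d)\le M\eta.$$

It remains to evaluate the left side of (2) at $Z_0$. Since $W'$ vanishes at $-\sigma$ and $u_2$,

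$$\int_{-\sigma}^{u_2}W''=0,\qquad\int_{-\sigma}^{u_2}\Lambda W''=-\int_{-\sigma}^{u_2}\Lambda'W'=\|\Lambda''\|.$$

The last equality uses the values $\pm1$ of $W$ at the nodes of $\Lambda$. The left side of (2) therefore equals $-\int_{-\sigma}^0eu\,\mathrm du=\Gamma$. ∎

## 3. Problem formulation

Let $r:[0,L]\to\mathbb R^2$ be a $C^\infty$ unit-speed path, with left unit normal $n$ and signed curvature $\kappa$. Fix positive limits $A,B,C,V$ on tangential acceleration, braking, normal acceleration and speed, and fix $v_0,v_L\ge0$. Put $\xi:=C/|\kappa|\in(0,\infty]$. As in [1], a Lipschitz squared-speed profile $x\ge0$ is *feasible* if

$$-2B\le x'\le2A,\qquad x\le\min\{\xi,V^2\},\qquad x(0)\le v_0^2,\qquad x(L)\le v_L^2.$$

The greatest feasible profile is (cf. [2])

$$x^\star(s)=\min\Big\{V^2,\ v_0^2+2As,\ v_L^2+2B(L-s),\ \min_{y\in[0,L]}\big[\xi(y)+2A(s-y)_++2B(y-s)_+\big]\Big\}.\tag{3}$$

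Indeed, each term bounds every feasible profile, and their minimum is feasible. Under the hypotheses of [1, Theorem 1], this is the profile constructed there. Its travel time is $T_0:=\int_0^L(x^\star)^{-1/2}\,\mathrm ds$.

**Definition 1 (Motions).** An *$\varepsilon$-motion* of duration $T$ is a map $p\in C^{1,1}([0,T];\mathbb R^2)$ such that $\|\dot p\|\le V$, $\|\dot p(0)\|\le v_0$, $\|\dot p(T)\|\le v_L$,

$$-B\|\dot p\|\le\langle\dot p,\ddot p\rangle\le A\|\dot p\|,\qquad|\det[\dot p\ \ \ddot p]|\le C\|\dot p\|,\tag{4}$$

and $p(t)=r(s(t))+w(t)n(s(t))$. Here $|w|\le\varepsilon$, and $s:[0,T]\to[0,L]$ is continuous, with $s(0)=0$ and $s(T)=L$.

The motion has *at most $N$ monotone segments* if $[0,T]$ splits into $N$ intervals on each of which the curvature $\det[\dot p\ \ \ddot p]/\|\dot p\|^3$, where defined, agrees almost everywhere with a monotone function.

**Problem 1.** Determine the behaviour, as $\varepsilon\to0$, of the infimum $T_\varepsilon$ of the durations of $\varepsilon$-motions.

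Let $\mathcal C:=\{s\mid x^\star(s)=\xi(s)\}$ be the *contact set*, and call the components of $[0,L]\setminus\mathcal C$ *gaps*. If the inner minimum in (3) determines $x^\star(s)$, then its minimiser lies in $\mathcal C$. Hence, on a gap with endpoints $s_1<s_2$,

$$x^\star(s)=\min\{x^\star(s_1)+2A(s-s_1),\ V^2,\ x^\star(s_2)+2B(s_2-s)\}.$$

A gap therefore consists of an *acceleration arc*, a *cruise arc* and a *braking arc*, in that order, some of which may be absent.

**Assumption 1 (Nondegeneracy).**

1. $x^\star(s)=v_0^2+2As$ near $0$, and $x^\star(s)=v_L^2+2B(L-s)$ near $L$.
2. $\mathcal C$ is a finite union of disjoint closed intervals of positive length in $(0,L)$, called *contact arcs*. In their interiors, $-2B<\xi'<2A$.
3. Each endpoint $c$ of a contact arc is a corner or a tangency. At a *corner*, $x^\star$ is not differentiable and $-2B<\xi'(c)<2A$. At a *tangency*, $x^\star$ is differentiable and $\xi''(c)>0$, with $\xi'(c)=2A$ if $c$ is a right endpoint and $\xi'(c)=-2B$ if it is a left endpoint.
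4. $\xi<V^2$ on $\mathcal C$, except at corners adjoining a cruise arc.

Since $x^\star\le\xi$, every acceleration arc then starts at $0$ or at a tangency, and every braking arc ends at $L$ or at a tangency. Monotonicity of $\kappa$ is not required.

**Proposition 3.** Fix $r$ and $C$, and let $v_0=v_L=0$. Then Assumption 1 holds for almost every $(A,B,V)$.

*Proof.* By Sard's theorem, assume that $2A$ and $-2B$ are regular values of $\xi'$, and that $V^2$ is a regular value of $\xi$. A *rising ray* has slope $2A$ and extends rightwards from its *foot*, which is either $(0,0)$ or a point $(y,\xi(y))$ with $\xi'(y)=2A$. A *falling ray* has slope $-2B$ and extends leftwards from $(L,0)$, or from a point with $\xi'(y)=-2B$. By (3), $x^\star$ is the lower envelope of $\xi$, $V^2$, and the finitely many rays whose feet have height at most $V^2$.

Coincidences can be excluded as follows. A foot $y$ depends smoothly on $A$ locally, and the intercept of its rising ray has derivative $-2y$ with respect to $A$. So two rising rays are collinear for only countably many $A$, and likewise for falling rays and $B$. For fixed $A$, rising rays meet the graph of $\xi$ in countably many points. The height of a falling ray at any $s$ left of its foot has positive derivative in $B$, so only countably many $B$ put a falling ray through one of these points. Finally, for fixed $A$ and $B$, only countably many levels $V^2$ contain a point where a ray meets the graph.

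Thus, for almost every triple, at most one ray or level $V^2$ passes through each point of the graph. If none passes through a contact point, that point is interior to $\mathcal C$, and the slope bounds are strict there. If one passes through it and does not have its foot there, the crossing is transversal and the point is a corner. At a contact point that is the foot of a rising ray, $x^\star=\xi$ immediately to the left. This forces $\xi''>0$, so the point is a tangency. Falling rays are symmetric. Compactness of $\mathcal C$ gives finitely many arcs, and item 1 holds because $v_0=v_L=0$. ∎

## 4. Sharp bounds on the travel time

Assumption 1 is in force throughout this section. Near $\mathcal C$, define

$$g:=\frac{C\xi'}{\xi^2},\quad a:=\frac{2AC}{\xi^2}-g,\quad b:=\frac{2BC}{\xi^2}+g,\quad\psi:=\frac{\xi^{1/2}}{2C},\quad\omega:=\frac{\xi^{3/2}}{8C^2}.$$

At a tangency $c$, let $\hat c$ be the other end of the adjoining acceleration or braking arc, and let $D_c$ be $A$ or $B$, respectively. At a corner $c$, let

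$$e_c:=C\,|(x^\star)'(c^+)-(x^\star)'(c^-)|/\xi(c)^2,$$

and let $d_c$ be $b(c)$ at a left endpoint and $a(c)$ at a right endpoint. On $\mathcal C$, put $\Theta_1:=\Theta(a,b)$. Put $\Theta_0:=\Theta(a,g)$ where $g\ge0$, and $\Theta_0:=\Theta(-g,b)$ where $g\le0$. The constants are

$$K_1:=\sum_{\text{tangencies }c}\frac{\xi(c)}{D_c}\sqrt{\frac{\xi''(c)}{3C}}\left(\frac1{\sqrt{x^\star(c)}}-\frac1{\sqrt{x^\star(\hat c)}}\right),$$

$$K_2:=\int_{\mathcal C}\omega\Theta_1\,\mathrm ds+\sum_{\text{corners }c}\psi(c)\Gamma(e_c,d_c),\qquad\Delta:=\int_{\mathcal C}\omega(\Theta_1-\Theta_0)\,\mathrm ds.$$

Note that $K_1>0$ exactly when there is a tangency. Since $-a<g<b$, it follows that $K_2\ge\Delta>0$ whenever $\mathcal C\ne\emptyset$.

**Theorem 1.** Under Assumption 1,

$$T_\varepsilon=T_0-K_1\varepsilon^{1/2}-K_2\varepsilon^{2/3}+o(\varepsilon^{2/3})\quad\text{as }\varepsilon\to0.$$

**Theorem 2.** Suppose Assumption 1 holds and $\mathcal C\ne\emptyset$. Let $0<\eta<\Delta$.

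(i) There exists $\nu>0$ such that, for all small $\varepsilon$, every $\varepsilon$-motion with at most $\nu\varepsilon^{-1/3}$ monotone segments has duration at least $T_\varepsilon+(\Delta-\eta)\varepsilon^{2/3}$.

(ii) If $r$ is real-analytic on $[0,L]$, there exists $\nu'$ such that, for all small $\varepsilon$, some $\varepsilon$-motion with at most $\nu'\varepsilon^{-1/3}$ monotone segments has duration at most $T_\varepsilon+\eta\varepsilon^{2/3}$.

The proofs first reduce motions to a simpler problem, then construct fast motions, and finally establish the matching lower bound.

Two symmetries are used throughout. Reversing the direction of travel exchanges $A$ with $B$, and $a$ with $b$. So corners are treated as left endpoints, where $e_c\le a(c)$, and tangencies as right endpoints. By reflection, $\kappa<0$ is assumed near the contact arc under consideration.

Put $\lambda:=\varepsilon^{1/3}$. At a tangency $c$, put

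$$\rho:=\left(\frac{48\,\varepsilon\,\xi(c)^2}{C\xi''(c)}\right)^{1/4},\qquad\delta_c:=\frac{8\varepsilon\,\xi(c)^2}{C\rho^2}=\frac{\xi''(c)\rho^2}{6}.\tag{5}$$

Direct integration shows that

$$K_1\varepsilon^{1/2}=\sum_c\delta_c\left|\int_c^{\hat c}\tfrac12(x^\star)^{-3/2}\,\mathrm ds\right|.\tag{6}$$

The other coefficients arise by writing $x=C/(|\kappa|-z)$, for which

$$x^{-1/2}=\xi^{-1/2}-\psi z-\omega z^2(1+O(z)),\qquad z'=Cx'/x^2-g.\tag{7}$$

### 4.1. Reduction to a profile and an offset

An *$\varepsilon$-pair* on an interval consists of a Lipschitz $x\ge0$ and a $C^{1,1}$ offset $w$, both functions of $s$, such that

$$-2B\le x'\le2A,\qquad x\le V^2,\qquad x\,|\kappa+w''|\le C,\qquad|w|\le\varepsilon.$$

The path $r+wn$ has length element $Q^{1/2}\mathrm ds$, where $Q:=(1-\kappa w)^2+(w')^2$, and curvature

$$\tilde\kappa=Q^{-3/2}\big[(1-\kappa w)(\kappa-\kappa^2w+w'')+w'(2\kappa w'+\kappa'w)\big].\tag{8}$$

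If $|w|\le\varepsilon$, $w'=O(\varepsilon^{1/2})$, and either $w''$ or $\tilde\kappa$ is uniformly bounded, then

$$Q=1+O(\varepsilon),\qquad\tilde\kappa=\kappa+w''+O(\varepsilon).\tag{9}$$

**Lemma 1.** Let $(x,w)$ be $\varepsilon$-pairs on $[0,L]$ with $x(0)\le v_0^2$, $x(L)\le v_L^2$ and $x>0$ on $(0,L)$. Suppose $w''$ and $\int x^{-1/2}$ are uniformly bounded. Then $r+wn$ carries an $\varepsilon$-motion of duration $\int_0^Lx^{-1/2}+O(\varepsilon)$.

*Proof.* Taylor's formula with step $\varepsilon^{1/2}$ gives $w'=O(\varepsilon^{1/2})$. By (9), the squared speed $(1-M\varepsilon)x$ meets all the limits if $M$ is large enough. ∎

Fix $s_*>0$ so small that $[0,s_*]$ lies strictly within the first acceleration arc, and $[L-s_*,L]$ strictly within the last braking arc. Let $I:=[s_*,L-s_*]$.

**Lemma 2.** Consider a sequence of $\varepsilon$-motions with $\varepsilon\to0$ and durations $T\le T_0$. For small $\varepsilon$, each traverses $I$ once, along a path $r+wn$ that satisfies (9). There are profiles $x$ such that $(x,w)$ is an $\varepsilon$-pair on $I$, $x\to x^\star$ uniformly on $I$, $x\le x^\star+O(\varepsilon^{3/4})$ at both ends of $I$, and

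$$T-T_0\ge\int_I\big(x^{-1/2}-(x^\star)^{-1/2}\big)\,\mathrm ds-O(\varepsilon).\tag{10}$$

*Proof.* The map $(s,w)\mapsto r+wn$ is a local diffeomorphism for small $w$, so $s(t)$ and $w(t)$ are $C^{1,1}$. Write $v:=\|\dot p\|$ and $\dot p=v_\parallel r'+\dot wn$, where $v_\parallel=(1-\kappa w)\dot s$. By (4), $\ddot p$ is uniformly bounded, and hence so is $\ddot w=\langle\ddot p,n\rangle-\kappa v_\parallel\dot s$. The speed limit bounds $T$ away from zero. As $|w|\le\varepsilon$, Taylor's formula gives

$$\dot w=O(\varepsilon^{1/2}),\qquad v^2=v_\parallel^2+O(\varepsilon).\tag{11}$$

*Convergence.* After rescaling time to $[0,1]$, every subsequence has a further subsequence on which $p$ and $s$ converge in $C^1$, and $\ddot p$ converges weak-$*$. The inequalities (4) are linear in $\ddot p$ and pass to the limit. The limit is thus a $0$-motion of some duration $\bar T\le T_0$.

On any maximal interval where this limit has $\dot s>0$, its squared speed as a function of $s$, extended by zero, is a feasible profile. Hence $\dot s\le\sqrt{x^\star(s)}$, and

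$$T_0\le\int_{\{\dot s>0\}}\frac{\dot s}{\sqrt{x^\star(s)}}\,\mathrm dt\le\bar T\le T_0.$$

Equality forces $\dot s=\sqrt{x^\star(s)}>0$ almost everywhere, so the limit is the nominal optimal motion. For small $\varepsilon$, therefore, $I$ is traversed once, with $\dot s$ bounded away from zero, and $v^2\to x^\star$ uniformly on $I$. There $w'=O(\varepsilon^{1/2})$ and $|\tilde\kappa|\le C/v^2$, so (9) holds. Then $x:=(1-M\varepsilon)v^2$ and $w$ form an $\varepsilon$-pair for large $M$. The time spent on $I$ is $\int_Ix^{-1/2}+O(\varepsilon)$.

*The ends.* Before the time $t_*$ at which $s=s_*$, the motion covers a length of at least $s_*-O(\varepsilon)$, at speed $v\le v_0+At$. So $t_*\ge\int_0^{s_*}(x^\star)^{-1/2}-O(\varepsilon)$. Together with its mirror image, this proves (10).

Let $t_1\le t_*$ be the last time at which $v^2\le v_0^2+\varepsilon^{3/4}$. If $t_1<t_*$, then (11) implies $\dot s>0$ on $[t_1,t_*]$, and there

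$$\frac{\mathrm d(v^2)}{\mathrm ds}\le\frac{2Av}{\dot s}\le2A\Big(1+\frac{M\varepsilon}{v^2}\Big).$$

Thus $v^2-M\varepsilon\log(v^2+M\varepsilon)$ has $s$-derivative at most $2A$. In either case, $v(t_*)^2\le v_0^2+2As_*+O(\varepsilon^{3/4})$. The other end is symmetric. ∎

### 4.2. Construction of fast motions

**Lemma 3.** For every $\eta\in(0,1)$, there are $\varepsilon$-motions with

$$T\le T_0-K_1\varepsilon^{1/2}-(1-\eta)^2(K_2-\eta)\varepsilon^{2/3}+o(\varepsilon^{2/3}).$$

Their offsets $w$ vanish near $0$ and $L$, and are piecewise polynomial of bounded degree with $O(\varepsilon^{-1/3})$ pieces.

*Proof.* Put $\gamma:=1-\eta$.

*The offset.* Choose finitely many disjoint closed intervals in $(0,L)$, independently of $\varepsilon$, as described below. Each supports a piecewise-polynomial $C^{2,1}$ cutoff with values in $[0,1]$. Outside them, $w:=0$.

- **Weaves.** In the interiors of the contact arcs, choose intervals with cutoffs $\chi_j$, and constants $0<a_j\le a$ and $0<b_j\le b$ on the $j$th interval, such that
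$$\sum_j\Theta(a_j,b_j)\int\omega\chi_j^2\ge\int_{\mathcal C}\omega\Theta_1-\eta.$$
Set $w:=\gamma\varepsilon\chi_j(s)W_{a_j,b_j}(s/\lambda)$.

- **Corners.** Around a corner $c$, take a short interval on which $\gamma e_c<a$ and $\gamma d_c<b$. If $c$ adjoins a cruise arc, require also $\xi'+\gamma e_c\xi^2/C<0$, which holds at $c$. With $\chi=1$ near $c$, set $w:=\gamma\varepsilon\chi(s)W((s-c)/\lambda)$. Here $W$ is given by Proposition 2(i) for $(e_c,d_c)$.

- **Tangencies.** Around a tangency $c$, take a short interval and a cutoff $\chi=1$ near $c$. Set $w:=\varepsilon\chi(s)\Phi((s-c)/\rho)$, where $\Phi(u):=1-2\big((1-u^2)_+\big)^2$.

Then $|w|\le\varepsilon$ and $w''=O(\lambda)$. Near $\mathcal C$, the curvature constraint reads $x\le\xi_w:=C/(|\kappa|-w'')$.

For weaves and corners, $w'''=\gamma\chi W'''+O(\lambda)$ on the contact arc, and

$$\xi_w'=\xi'+\xi^2w'''/C+o(1).$$

The chosen margins therefore give $-2B\le\xi_w'\le2A$. They also make $\xi_w$ decrease from $V^2$ at a corner adjoining a cruise arc. In a tangency interval with $|s-c|>\rho$, either $w''=0$, or $s$ is bounded away from $c$ and $w'',w'''=O(\varepsilon)$. So for small $\varepsilon$, the function $\xi_w$ obeys the slope and speed limits on each contact arc, outside the windows $|s-c|\le\rho$ at tangencies.

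*The profile.* On contact arcs, take $x:=\xi_w$. On each gap, take the minimum of $V^2$ and the lines of the acceleration and braking arcs present. Any such line issuing from a tangency $c$ is first raised by $\delta_c':=\delta_c-M\varepsilon^{3/4}$. Away from $\mathcal C$, the curvature constraint holds because $x^\star<\xi$. It remains to join the pieces.

At a tangency, let $\ell(s):=\xi(c)+2A(s-c)$. For $|s-c|<\rho$, (5) gives

$$w''=\frac{C}{\xi(c)^2}\Big(\delta_c-\tfrac12\xi''(c)(s-c)^2\Big),$$

and hence $\xi_w=\ell+\delta_c+O(\varepsilon^{3/4})$. For large $M$, the line $\ell+\delta_c'$ thus lies below $\xi_w$ in this window. It also lies below $\xi_w$ to the right of the window, since $\xi-\ell=3\delta_c+O(\rho^3)$ at $c+\rho$ and $\xi-\ell$ is increasing nearby. Use this line from $c-\rho$ onwards. Join it to $\xi_w=\xi$ on the left by a segment of slope $-2B$, which has length $O(\varepsilon^{1/2})$. On the intervals involved, of total length $O(\rho)$, the profile is within $O(\varepsilon^{1/2})$ of $x^\star$.

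At a corner, the incoming line is within $O(\varepsilon^{1/2})$ of the line followed by $x^\star$. On $(c-\sigma\lambda,c+\tau\lambda]$, $w''=\gamma e_c(s-c)$. So $\xi_w(c)=\xi(c)$, and the slope of $\xi_w$ is less than that of the line by a fixed margin. The two cross once in this interval, at $c+O(\varepsilon^{1/2})$, and $x$ switches from the line to $\xi_w$ there. Just to the left of this interval, $\xi_w=\xi$, and $\xi-x^\star$ is at least a constant times $\lambda\gg\varepsilon^{1/2}$. Hence $(x,w)$ is an $\varepsilon$-pair.

*The time.* By (6), the raised lines save $K_1\varepsilon^{1/2}+O(\varepsilon^{3/4})$. The joins alter the time by $O(\varepsilon^{3/4})$. By (7), the contact arcs, with the tangency windows removed, save

$$\int\psi w''+(1+o(1))\int\omega(w'')^2.$$

Integrate the first term by parts twice. Since $w'=0$ at the edges of the tangency windows, and $w'(c)=-\gamma\lambda^2\Gamma(e_c,d_c)$ at each corner, this term equals $\gamma\lambda^2\sum_c\psi(c)\Gamma(e_c,d_c)+O(\varepsilon)$. Periodic averaging shows that the second term is at least

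$$\gamma^2\lambda^2\sum_j\Theta(a_j,b_j)\int\omega\chi_j^2-o(\lambda^2).$$

Lemma 1 completes the proof. ∎

### 4.3. The lower bound

Fix a sequence of motions as in Lemma 2, with pairs $(x,w)$. Near $\mathcal C$, define

$$z:=|\kappa|-C/x,\qquad z^\star:=|\kappa|-C/x^\star,\qquad\mu:=w''-z.$$

The curvature constraint gives $\mu\ge0$. The functions $z$ are uniformly Lipschitz and converge uniformly to $z^\star$, which vanishes on $\mathcal C$. For the triangular average

$$\langle f\rangle_{s,h}:=\frac1h\int_{-h}^h\Big(1-\frac{|u|}h\Big)f(s+u)\,\mathrm du,$$

the corridor constraint gives

$$|\langle w''\rangle_{s,h}|=\frac{|w(s+h)-2w(s)+w(s-h)|}{h^2}\le\frac{4\varepsilon}{h^2}.\tag{12}$$

**Lemma 4 (Gaps).** If $x^\star$ follows the line $\ell$ on an acceleration arc, then $x\le\ell+O(\varepsilon^{1/2})$ at every point of $I$ from the start of that arc onwards. The mirror statement holds for braking arcs. For every measurable $G\subset I\setminus\mathcal C$,

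$$\int_G\big((x^\star)^{-1/2}-x^{-1/2}\big)\le K_1\varepsilon^{1/2}+O(\varepsilon^{3/4}).$$

*Proof.* The function $x-\ell$ is non-increasing. If the arc starts at $0$, Lemma 2 bounds it by $O(\varepsilon^{3/4})$.

Suppose the arc starts at a tangency $c$. Take $s_1\in\{c-\rho,c\}$, and put $y:=(x-\ell)(s_1+\rho)$, which is $o(1)$. If $y>0$, then $x\ge\ell+y$ on $[s_1-\rho,s_1+\rho]$, and there

$$z\ge\frac C\xi-\frac C{\ell+y}=\frac C{\xi(c)^2}\Big(y-\tfrac12\xi''(c)(s-c)^2\Big)+O\big((y+\rho^2)(y+\rho)\big).$$

Average this inequality, using $z\le w''$ and (12) with $h=\rho$. For both choices of $s_1$, this gives $y=O(\rho^2)=O(\varepsilon^{1/2})$. For $s_1=c$, it then gives

$$y\le\frac{\xi''(c)\rho^2}{12}+\frac{4\varepsilon\,\xi(c)^2}{C\rho^2}+O(\rho^3)=\delta_c+O(\varepsilon^{3/4}).$$

Thus $x-\ell\le O(\varepsilon^{1/2})$ from $c$ onwards, and $x-\ell\le\delta_c+O(\varepsilon^{3/4})$ from $c+\rho$ onwards.

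On cruise arcs, $x\le x^\star$. The integral bound now follows from (6) and the convexity inequality

$$(x^\star)^{-1/2}-x^{-1/2}\le\tfrac12(x^\star)^{-3/2}(x-x^\star).\qquad∎$$

**Lemma 5 (Contact arcs).** Suppose the motions have at most $N$ monotone segments, where $N$ may depend on $\varepsilon$ or be infinite. For every $\eta>0$, there exists $R$ with the following property. If $\Omega$ is the union of the contact arcs, each extended by $R\lambda$ at both ends, then

$$\int_\Omega\big((x^\star)^{-1/2}-x^{-1/2}\big)\le\lambda^2\big(\min\{K_2,\ K_2-\Delta+M_1RN\lambda\}+M_1\eta+o(1)\big).$$

Here $M_1$ depends only on the problem data, and $R$ only on the data and $\eta$.

*Proof.* Take $R\ge\max\{2,1/\eta\}$ large enough for Proposition 1(i), and for Proposition 2(ii) at every corner. The intervals $|s-c|\le R\lambda$ around endpoints of contact arcs are called *layers*. The rest of $\Omega$ is the *core*.

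*Step 1: Decomposition.* Define a weight $\Lambda_\varepsilon$ that equals $1$ on the core and $0$ outside $\Omega$. In each layer, it equals $\Lambda_c((s-c)/\lambda)$. At a corner, $\Lambda_c$ is given by Proposition 2(ii). At a tangency, $\Lambda_c$ equals $1$ on the contact side and falls affinely to $0$ across the gap side, so $\|\Lambda_c''\|=2/R$. Let

$$S:=\lambda^{-2}\int\Lambda_\varepsilon\mu\ge0.$$

Since $z=o(1)$ on $\Omega$, (7) bounds the integral in the lemma by

$$\int_\Omega\psi\Lambda_\varepsilon z+\int_{\rm layers}\psi\big[(1-\Lambda_\varepsilon)z-z^\star\big]+(1+o(1))\int_\Omega\omega z^2.\tag{13}$$

Substitute $z=w''-\mu$ in the first term, and integrate by parts twice. With $\psi_0>0$ a lower bound for $\psi$ near $\mathcal C$,

$$\int_\Omega\psi\Lambda_\varepsilon z\le\varepsilon\|(\psi\Lambda_\varepsilon)''\|-\psi_0\lambda^2S\le\lambda^2\Big(\sum_c\psi(c)\|\Lambda_c''\|+o(1)-\psi_0S\Big).\tag{14}$$

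The negative term will absorb all errors of size $o(\lambda^2)S$.

*Step 2: Size of $z$.* Divide each component of the core into *windows* $[s_j,s_j+R\lambda]$ and one shorter remainder. Let $S_j:=\lambda^{-2}\int_{s_j}^{s_j+R\lambda}\mu$, so that $\sum_jS_j\le S$. Apply (12) with $h=\lambda$ at the centre of a window. As $z$ is uniformly Lipschitz,

$$|z|\le M\lambda(1+S_j)\tag{15}$$

on that window and within distance $3R\lambda$ of it. In particular, $|z|\le M\lambda(1+S)$ on the layers and remainders. Because also $z=o(1)$, these sets contribute $o(\lambda^2)(1+S)$ to the last term of (13). Replacing $\psi$ by $\psi(c)$ in the middle term incurs an error of the same size.

*Step 3: Layers.* At a corner, put $Z(u):=z(c+\lambda u)/\lambda$. Lemma 4, or the bound $x\le V^2$ for a cruise arc, gives $Z(u)\le e_cu+o(1)$ on $[-R,R]$. By (7), $Z'\ge-d_c-o(1)$. Also, $z^\star(c+\lambda u)/\lambda=\min\{e_cu,0\}+o(1)$. By (2), the terms belonging to $c$ in (14) and in the middle of (13) total at most

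$$\lambda^2\big(\psi(c)\Gamma(e_c,d_c)+o(1)(1+S)\big).$$

At a tangency, $z\le O(\varepsilon^{1/2})$ and $z^\star=O(\lambda^2)$ on the gap side, and the middle integrand vanishes on the contact side. The corresponding total is at most $\lambda^2\big(2\psi(c)/R+o(1)(1+S)\big)$.

*Step 4: Windows.* For $u\in[0,R]$, put

$$Z_j(u):=z(s_j+\lambda u)/\lambda,\qquad W_j(u):=w(s_j+\lambda u)/\varepsilon.$$

Then $|W_j|\le1$, and $W_j''-Z_j$ is non-negative with integral $S_j$. Let $\Theta^{(j)}:=\Theta_0(s_j)$ if $\tilde\kappa$ is monotone on the window, and $\Theta^{(j)}:=\Theta_1(s_j)$ otherwise. There exists $\theta>0$ such that, for all small $\varepsilon$,

$$S_j\le\theta\implies\int_0^RZ_j^2\le R(\Theta^{(j)}+2\eta).\tag{16}$$

To prove this, suppose otherwise. Then there is a sequence of windows violating the conclusion, with $\varepsilon\to0$, $S_j\to0$ and $s_j\to\bar s\in\mathcal C$. By (15) and the Arzelà–Ascoli theorem, along a subsequence $Z_j\to Z$ uniformly, $W_j''\to Z$ in $L^1$, and $W_j\to W$ in $C^1$. Thus $W''=Z$ and $|W|\le1$, and (7) gives $-b(\bar s)\le W'''\le a(\bar s)$. Proposition 1(i) yields $\int Z^2\le R(\Theta_1(\bar s)+\eta)$. This is a contradiction unless $\tilde\kappa$ is monotone on all but finitely many of these windows.

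In that remaining case, (9) shows that $W_j''(u)+g(s_j)u$ is uniformly within $o(1)$ of a monotone function. So $W''(u)+g(\bar s)u$ is monotone, and $W'''$ takes values in $[-g,a]$ throughout, or in $[-b,-g]$ throughout, with all coefficients evaluated at $\bar s$. If $g\ge0$, apply Proposition 1(i) with parameters $(a,g)$ or $(0,b)$, respectively. If $g\le0$, use $(a,0)$ or $(-g,b)$. Each choice gives $\int Z^2\le R(\Theta_0(\bar s)+\eta)$, again a contradiction. This proves (16).

On a window with $S_j>\theta$, (15) and $z=o(1)$ give $\int z^2\le o(\lambda^2)S_j$, uniformly in $j$. Consequently,

$$\int_\Omega\omega z^2\le\lambda^2\Big(\sum_jR\lambda\,\omega(s_j)(\Theta^{(j)}+2\eta)+o(1)(1+S)\Big).$$

The curvature fails to be monotone on at most $N$ windows. So the Riemann sum is at most

$$\min\Big\{\int_{\mathcal C}\omega\Theta_1,\ \int_{\mathcal C}\omega\Theta_0+M_1RN\lambda\Big\}+2\eta\int_{\mathcal C}\omega+o(1).$$

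Add the estimates of Steps 1–4, and enlarge $M_1$ if necessary. The coefficient of $\lambda^2S$ is $o(1)-\psi_0$, which is eventually negative, so that term can be dropped. ∎

### 4.4. Optimality and the number of segments

Apply Lemma 4 with $G=I\setminus\Omega$, and combine it with Lemma 5 and (10). For every $\eta>0$ and every sequence of $\varepsilon$-motions with $\varepsilon\to0$,

$$T\ge T_0-K_1\varepsilon^{1/2}-\big(\min\{K_2,\ K_2-\Delta+M_1RN\varepsilon^{1/3}\}+M_1\eta+o(1)\big)\varepsilon^{2/3}.\tag{17}$$

The restriction $T\le T_0$ is no longer needed, since (17) is trivial for longer durations.

*Proof of Theorem 1.* Use (17) with $N=\infty$, together with Lemma 3, and let $\eta\to0$ in both. ∎

*Proof of Theorem 2.* (i) Use (17) with $\eta/(3M_1)$ in place of $\eta$, and put $\nu:=\eta/(3M_1R)$. By Theorem 1, every sequence of motions with $N\le\nu\varepsilon^{-1/3}$ satisfies $T\ge T_\varepsilon+(\Delta-2\eta/3-o(1))\varepsilon^{2/3}$. So no sequence with $\varepsilon\to0$ can violate the claim.

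(ii) By Theorem 1, the motions of Lemma 3 have the required duration if the parameter there is small enough. On each of their $O(\varepsilon^{-1/3})$ pieces, $w$ is a polynomial of bounded degree. By (8), $Q^{5/2}\tilde\kappa'$ then belongs to a fixed finite-dimensional space of functions analytic on $[0,L]$. The nonzero members of such a space have a uniformly bounded number of zeros, by compactness of its unit sphere and Hurwitz's theorem. Each piece therefore splits into boundedly many monotone segments. ∎

## 5. Numerical example

Consider rest-to-rest travel along the clothoid $\kappa(s)=s-5/2$, $s\in[0,5]$, with $A=B=1/2$, $C=1$ and $V=2$. The optimal profile is symmetric about $s=5/2$, and on the first half

$$x^\star(s)=\begin{cases}s,&0\le s\le1/2,\\(5/2-s)^{-1},&1/2\le s\le3/2,\\s-1/2,&3/2\le s\le5/2.\end{cases}$$

Assumption 1 holds. There is a corner at $1/2$, with $e_c=3$, $d_c=5$ and $\Gamma=3/2$. There is a tangency at $3/2$, with $\xi=1$ and $\xi''=2$. On the contact arc between them, $a=q^2-1$, $b=q^2+1$ and $g=1$, where $q:=5/2-s$. Counting both halves,

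$$T_0=\frac{26\sqrt2-16}{3}\approx6.92,\qquad K_1=\frac{4(\sqrt2-1)}{\sqrt3}\approx0.96,$$

$$K_2=\frac3{2\sqrt2}+\frac14\int_1^2\frac{\big(9(q^2-1)\big)^{1/3}(q^4-1)}{q^{3/2}(3q^2-1)}\,\mathrm dq\approx1.26.$$

Quadrature also gives $\Delta\approx0.11$. The nominal path is a single monotone segment. Yet for small $\varepsilon$, every motion within $0.1\,\varepsilon^{2/3}$ of the minimum time has at least a constant multiple of $\varepsilon^{-1/3}$ such segments.

## 6. Conclusion

Under Assumption 1, a lateral tolerance $\varepsilon$ improves on the time-optimal speed profile by $K_1\varepsilon^{1/2}+K_2\varepsilon^{2/3}+o(\varepsilon^{2/3})$, and no motion does better. Both constants can be read from the nominal profile, which [1] supplies explicitly for paths of monotone curvature. Whenever the normal acceleration limit is reached, attaining the second term requires at least of order $\varepsilon^{-1/3}$ monotone segments. No fixed number of them describes the fastest motions in all thin corridors. The constant $\Delta$ is a lower bound on the loss from using few segments, and is not claimed to be sharp. Free boundary speeds, degenerate tangencies and jerk limits are not covered.
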